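\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\begin{frontmatter}

\title{Nearly Optimal Exponential Error Bounds for $k$-Nearest Neighbor Classifiers, for Every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that $k$-nearest neighbor classifiers based on $n$ examples have error bounds with failure probability $\delta$ and range
$O\big(\min\{\sqrt{k},(\ln 2n)^{7/2}\ln 2k\}\sqrt{\ln(2/\delta)/n}\big)$,
for all distributions and all distance functions. This is optimal up to a power of $\ln n$ for every odd $k\le n$ and every $\delta\le 1/8$. So a large neighborhood need not make a classifier much harder to validate.
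\end{abstract}

\end{frontmatter}

\section{Introduction}
A $k$-nearest neighbor ($k$-nn) classifier gives an input the label held by the majority of the $k$ in-sample examples closest to it. We consider two labels and odd $k$. The task is to determine the out-of-sample error rate $p^*$ of the classifier from the same $n$ examples that define it. A probably approximately correct (PAC) error bound does this with an estimate $\hat p$ and a range $\epsilon$ such that $|\hat p-p^*|>\epsilon$ has probability at most $\delta$. A separate test set of $n$ examples would give range $O(\sqrt{\ln(2/\delta)/n})$ \cite{hoeffding63}. We ask how close one can come to this without a test set.

Rogers and Wagner \cite{rogers78} showed that the leave-one-out estimate has mean squared error $O(k/n)$, and Devroye and Wagner \cite{devroye79} reduced this to $O(\sqrt k/n)$. These results give ranges proportional to $1/\sqrt\delta$. Among exponential bounds, whose dependence on $1/\delta$ is logarithmic, Devroye and Wagner obtained range $O((k/n)^{1/3})$, and Bax \cite{bax12} obtained expected range $O((k/n)^{2/5})$. For Euclidean inputs, Celisse and Mary-Huard \cite{celisse18} proved exponential inequalities for leave-$p$-out estimates, with factors polynomial in $k$ and exponential in the dimension. The closest work to ours is the speculate-correct method of Bax, Weng, and Tian \cite{bwt}. It allows any distance function, and its range is
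\be
O\Big(\sqrt{k+\ln n}\,\sqrt{\ln(2/\delta)/n}\Big). \label{old}
\ee

Each of these ranges contains a power of $k$. For leave-one-out, some deterioration with $k$ is unavoidable, as a classical example shows (see \cite[Chapter 24]{devroye96}). Let $n$ be even, let $k=n-1$, and let the labels be fair coin flips. With probability of order $n^{-1/2}$ the labels split evenly. The leave-one-out estimate is then $1$, while $p^*=1/2$.

We show that a different estimate avoids the power of $k$. Under the same assumptions as (\ref{old}), its range is
\be
O\Big(\lambda(n,k)\sqrt{\ln(2/\delta)/n}\Big),\qquad
\lambda(n,k)=\min\big\{\sqrt k,\ (\ln 2n)^{7/2}\ln 2k\big\}. \label{new}
\ee
The second term in the minimum is the main contribution. For example, take $\delta=1/n$ and ignore logarithms. Then (\ref{old}) is $n^{-1/4}$ for $k\approx\sqrt n$ and does not tend to zero for $k\approx n/2$, whereas (\ref{new}) is $n^{-1/2}$ in both cases. We give a lower bound that matches (\ref{new}) up to a power of $\ln n$. We also extend (\ref{new}) to distances selected from a parameterized family, a problem raised in \cite{bwt}.

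Informally, the method has three steps.
\begin{enumerate}
\item \emph{Reduce.} Once the examples of one class are fixed, an error on the other class is the event that a count falls below a threshold. A Fourier expansion expresses this event through products $\Phi(x)$ that have one factor of modulus one for each example.
\item \emph{Reweight.} Free some examples for validation by replacing them with copies of other examples. Favor replacements that preserve $\Phi$ at $m$ probe inputs. This preference depends on the freed examples, so it can inflate the validation error by a factor $\sqrt m$.
\item \emph{Correct.} Double $m$ repeatedly, each time correcting only on the inputs where the earlier probes failed to preserve $\Phi$. On those inputs, $\Phi$ behaves as if it contained at least $m$ independent phases, up to logarithms. Their cancellation gains back the factor $\sqrt m$.
\end{enumerate}

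The use of successive corrections on about $\ln n$ validation subsets comes from \cite{bwt}. The reweighting is in the spirit of Beck's partial coloring method \cite{beck81}, and we pay for it by a change of measure, as in PAC-Bayesian bounds \cite{mcallester99}. The analysis of the third step uses Ginibre's correlation inequality \cite{ginibre70}. It also adapts the inequalities of Rudin \cite{rudin60} and Chang \cite{chang02} for dissociated characters, their relative versions due to Sanders \cite{sanders12}, and Bourgain's device of removing dissociated sets until the remainder has low dimension \cite{bourgain90}.

Section \ref{method} develops the method for products. Section \ref{knn} derives the $k$-nn bounds. Section \ref{computation} discusses computation, and Section \ref{conclusion} lists open problems.

\section{Reweight-Correct} \label{method}
Throughout, $C$ is an absolute constant that may change from line to line, $q\ge2$, and $\|\cdot\|_q$ is the $L^q$ norm over draws of the sample. For a measure $\mu$, write $\mu(f)=\int f\,d\mu$, and write $|\mu|$ for its total mass. $I(\cdot)$ is the indicator function. An average over an empty set is zero. We use three standard inequalities.
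\begin{itemize}
\item[(H)] The average of $b$ independent centered complex variables of modulus at most $2$ has $L^q$ norm at most $C\sqrt{q/b}$. This follows from Hoeffding's inequality \cite{hoeffding63}.
\item[(M)] Let $S$ be the sum of a finite adapted sequence in $[0,1]$, and let $\bar S$ be the sum of its conditional means. Each of $S\le2\bar S+t$ and $\bar S\le 2S+2t$ holds with probability at least $1-e^{-t}$. (Apply Markov's inequality to $e^{S-2\bar S}$ and $e^{\bar S/2-S}$, whose means are at most one.)
\item[(T)] Let $y_l$ be finitely many vectors in a Banach space, and let $\Xi=\|\sum_l\pm y_l\|$, with independent uniform signs. Let $\sigma^2$ be the supremum of $\sum_l|f(y_l)|^2$ over linear functionals $f$ of norm at most one. Then $\Pr\{\Xi>2E\Xi+\sigma\sqrt{8u}\}\le4e^{-u}$ for $u>0$. This is Talagrand's inequality \cite[Theorem 4.7]{ledoux91}, with the median bounded by twice the mean.
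\end{itemize}

Let $X_1,\dots,X_n$ be i.i.d.\ from an unknown distribution $\mu$. Let $M=2n+1$ and $\zeta=e^{2\pi\ii/M}$. Let $\chi(x,x')$ be a known measurable function whose values are powers of $\zeta$. The goal of this section is to estimate $\mu(\Phi)$, where
\be
\Phi(x)=\prod_{i=1}^n\chi(x,X_i).
\ee

Set $r=\lceil\log_2 2n\rceil$, $b=\lfloor n/(400r)\rfloor$, and $s=192r$. If $b<320r$, then $n$ is bounded by an absolute constant, and we use the estimate zero. Otherwise, let $m_*$ be the largest power of two not exceeding $b/(320r)$. By position in the sample, set aside the following disjoint parts:
\begin{itemize}
\item validation subsets $V_1,\dots,V_r$, where $V_j$ consists of $b$ pairs $(U_{jl},U'_{jl})$;
\item for each $j\le r$, a list of probes $Q_{j1},\dots,Q_{jm_*}$;
\item a reserve $R$ of $2sb$ examples.
\end{itemize}
These use at most $387rb\le n$ examples. All $n$ examples remain in $\Phi$.

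Let $W=(W_1,\dots,W_b)$ have independent entries, each the difference of two independent Poisson variables of mean $1/2$. Define
\be
\psi_j(x,W)=\prod_{l=1}^b\Big(\chi(x,U'_{jl})\,\overline{\chi(x,U_{jl})}\Big)^{W_l},
\qquad H=\{l:W_l=1\}.
\ee
In the product $\Phi\psi_j$, example $U_{jl}$ has exponent $1-W_l$. So this function of $x$ does not depend on the examples $U_{jl}$ with $l\in H$.

With the sample fixed, let $\langle\cdot\rangle_{j,m}$ denote expectation over $W$ after its law is multiplied by
\be
\exp\Big(-\sum_{l=1}^m\big(1-\re\psi_j(Q_{jl},W)\big)\Big) \label{tilt}
\ee
and renormalized. For $m\in\{1,2,4,\dots,m_*\}$, let $\tau_{j,m}(x)=\langle\psi_j(x,W)\rangle_{j,m}$. This is real, by the symmetry $W\to-W$. It measures how well reweighting preserves $\Phi(x)$. Put $\tau_{j,1/2}=0$, and define
\be
a_{j,m}=\prod_{i<j}(1-\tau_{i,m})\prod_{i>j}(1-\tau_{i,m/2}),
\qquad a_*=\prod_{i=1}^r(1-\tau_{i,m_*}).
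\ee
Changing one factor at a time gives
\[
\prod_i(1-\tau_{i,m/2})-\prod_i(1-\tau_{i,m})=\sum_j a_{j,m}(\tau_{j,m}-\tau_{j,m/2}).
\]
Sum over $m\in\{1,2,4,\dots,m_*\}$, multiply by $\Phi$, and integrate:
\be
\mu(\Phi)=\sum_m\sum_{j=1}^r\Big[\mu(a_{j,m}\tau_{j,m}\Phi)-\mu(a_{j,m}\tau_{j,m/2}\Phi)\Big]+\mu(a_*\Phi). \label{identity}
\ee
For $m'\in\{m/2,m\}$, estimate $\mu(a_{j,m}\tau_{j,m'}\Phi)$ on the freed examples:
\be
T_{j,m,m'}=\Big\langle\frac1{|H|}\sum_{l\in H}a_{j,m}(U_{jl})\,\Phi(U_{jl})\,\psi_j(U_{jl},W)\Big\rangle_{j,m'}, \label{term}
\ee
with $T_{j,1,1/2}=0$. Drop the last term of (\ref{identity}). The resulting estimate is
\be
\hat\Phi=\sum_m\sum_{j=1}^r\big(T_{j,m,m}-T_{j,m,m/2}\big).
\ee
It is a function of the array $\chi(X_i,X_{i'})$ alone.

To analyze the reweighting, we view it as a random element of a group. Let $G$ be a finite abelian group of odd order, and let $\beta$ be a finite nonnegative measure on $G$. Let $P_\beta$ be the law of $\sum_{v\in G}(N_v-N'_v)v$, where the $N_v,N'_v$ are independent Poisson variables of mean $\beta(v)/2$. For every character $\gamma$ of $G$,
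\be
P_\beta(\gamma)=\exp\Big(-\sum_v\beta(v)\big(1-\re\gamma(v)\big)\Big)>0. \label{charfn}
\ee
For a finite nonnegative measure $\alpha$ on the characters, define
\[
e_\alpha(w)=\exp\Big(-\sum_\gamma\alpha(\gamma)\big(1-\re\gamma(w)\big)\Big),
\]
\[
\Lambda(\alpha,\beta)=-\ln P_\beta(e_\alpha),\qquad
\tau(\gamma;\alpha,\beta)=\frac{P_\beta(\gamma e_\alpha)}{P_\beta(e_\alpha)}.
\]
For a set $B$ of characters, let $\tau^B(\gamma;\beta)$ be the mean of $\gamma$ under $P_\beta$, conditioned on every character in $B$ being equal to one. It is the limit of $\tau(\gamma;\alpha,\beta)$ when $\alpha$ is supported on $B$ and all its masses there tend to infinity.

Part (a) of the next lemma is a form of Ginibre's inequality \cite{ginibre70}. We prove it by using his duplication argument on both $G$ and its dual. See \cite{engelenburg23} for the related duality in statistical mechanics.

\begin{lem} \label{group}
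\begin{enumerate}
\item[(a)] $\tau(\gamma;\alpha,\beta)$ lies in $[0,1]$ and is nondecreasing in each mass of $\alpha$. In particular, $\tau^B(\gamma;\beta)\in[0,1]$.
\item[(b)] If $\alpha$ is supported on $B$, then $\tau(\gamma;\alpha,s\beta)\le\tau^B(\gamma;\beta)^s$.
\item[(c)] Let $|\beta|=b$, and let $\beta'$ be the sum of unit masses at $b$ independent draws from $\beta/b$. For fixed $\alpha$, with probability at least $1-e^{-t}$,
$\Lambda(\alpha,\beta')\le2\Lambda(\alpha,\beta)+2t$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By symmetry, $\tau$ is real. It is at most one, and it is positive at $\alpha=0$. So it suffices to prove monotonicity. The derivative of $\tau$ in $\alpha(\gamma')$ is the covariance of $\re\gamma$ and $\re\gamma'$ under the law proportional to $e_\alpha P_\beta$. Express this covariance through two independent copies $w,w'$, and substitute $w=u+v$, $w'=u-v$. The substitution is a bijection because $|G|$ is odd. Since
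\[
\re\gamma(u+v)-\re\gamma(u-v)=-2\im\gamma(u)\im\gamma(v),
\]
the covariance is a positive multiple of
\be
\sum_{u,v}p(u+v)p(u-v)\;e_\alpha(u+v)e_\alpha(u-v)\;f(u)f(v), \label{quadratic}
\ee
where $p$ is the mass function of $P_\beta$ and $f=\im\gamma\,\im\gamma'$. The kernel
\[
e_\alpha(u+v)e_\alpha(u-v)=e^{-2|\alpha|}\exp\Big(2\sum_\varphi\alpha(\varphi)\re\varphi(u)\re\varphi(v)\Big)
\]
is positive semidefinite, by the Schur product theorem. By (\ref{charfn}), the same holds for the kernel $P_\beta(\varphi\overline{\varphi'})P_\beta(\varphi\varphi')$ on pairs of characters $(\varphi,\varphi')$. Fourier inversion and the corresponding substitution in the dual group give
\[
p(u+v)p(u-v)=|G|^{-2}\sum_{\varphi,\varphi'}P_\beta(\varphi\overline{\varphi'})P_\beta(\varphi\varphi')\,\varphi(2u)\,\overline{\varphi'(2v)}.
\]
So this kernel is positive semidefinite too. By the Schur product theorem again, (\ref{quadratic}) is nonnegative.

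(b) The product law $P_\beta^{\otimes s}$ on $G^s$ has the form (\ref{charfn}), with a copy of $\beta$ on each axis. Under it, $w_1+\dots+w_s$ has law $P_{s\beta}$. Lift $\gamma$ and $\alpha$ to $G^s$ by composing characters with this sum. Now add mass on each character $w\mapsto\gamma'(w_i)$, for $\gamma'\in B$ and $i\le s$, and let that mass tend to infinity. By (a), the mean of the lifted $\gamma$ does not decrease. In the limit we condition on all $\gamma'(w_i)=1$. On this event the lifted $e_\alpha$ equals one, so the $w_i$ are independent, and the mean of $\prod_i\gamma(w_i)$ is $\tau^B(\gamma;\beta)^s$.

(c) Let $\Gamma$ be a random character with law $P_\alpha$ on the dual group. Then $e_\alpha(w)=E\Gamma(w)$, so
\[
P_\beta(e_\alpha)=E\exp\Big(-\sum_v\beta(v)\big(1-\re\Gamma(v)\big)\Big).
\]
Hence $\Lambda$ is concave in $\beta$, vanishes at $\beta=0$, and has partial derivatives $\ell(v)\in[0,2]$ at $\beta$. Concavity gives
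\[
\beta(\ell)\le\Lambda(\alpha,\beta),\qquad
\Lambda(\alpha,\beta')\le\Lambda(\alpha,\beta)+\beta'(\ell)-\beta(\ell).
\]
By (M), $\beta'(\ell)\le2\beta(\ell)+2t$ with probability at least $1-e^{-t}$.
\end{proof}

To apply the lemma, take any list of inputs $x_1,\dots,x_J$. Let $G=\mathbb Z_M^J$, with coordinate characters $\gamma_u(w)=\zeta^{w_u}$. Define $v(X)\in G$ by $\gamma_u(v(X))=\chi(x_u,X)$. Let $\beta_j$ be the sum of unit masses at the $b$ differences $v(U'_{jl})-v(U_{jl})$. Then $\sum_lW_l\,(v(U'_{jl})-v(U_{jl}))$ has law $P_{\beta_j}$. So if the list includes $Q_{j1},\dots,Q_{jm}$, and $\alpha$ puts unit mass on each of their characters, then
\be
\tau_{j,m}(x_u)=\tau(\gamma_u;\alpha,\beta_j). \label{link}
\ee
Any input can be placed in the list. Lemma \ref{group}(a) therefore gives
\be
0\le\tau_{j,m/2}\le\tau_{j,m}\le1,\qquad
0\le a_{j,m}\le\prod_{i\ne j}(1-\tau_{i,m/2}). \label{monotone}
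\ee

Next we show that the reserve causes cancellation on the inputs where reweighting fails. Let $\Phi_R(x)=\prod_{X\in R}\chi(x,X)$. Write $E_R$ and $\|\cdot\|_R$ for the expectation and the $L^q$ norm over $R$ alone. For a complex function $f$ of $R$ in the unit ball of $L^{q/(q-1)}$, put $\tilde f(x)=E_R[f\,\Phi_R(x)]$. This is a nonrandom function with $|\tilde f|\le1$. For inputs $\xi=(\xi_1,\dots,\xi_b)$, define
\be
\cV_{j,m}(\xi)=\sup_f\sum_{l=1}^b|\tilde f(\xi_l)|^2\prod_{i\ne j}\big(1-\tau_{i,m}(\xi_l)\big).
\ee
The trivial bound is $\cV_{j,m}\le b$. The following lemma gains a factor of nearly $m$.

\begin{lem} \label{cancel}
Fix $j$ and $m\in\{1,2,4,\dots,m_*\}$. Let $\xi_1,\dots,\xi_b$ be i.i.d.\ from $\mu$, independent of the validation subsets and probes with indices $i\ne j$. With probability at least $1-3re^{-qr}$,
\be
\cV_{j,m}(\xi)\le Cqr^2\,b/m.
\ee
\end{lem}

\begin{proof}
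The points $\xi_l$ and the probes $Q_{il}$, for $i\ne j$ and $l\le m$, number $J\le2b$ in all. Generate them by drawing an i.i.d.\ list $x_1,\dots,x_J$, selecting the probes one at a time uniformly without replacement, and letting $\xi$ consist of the $b$ unselected entries. Condition on the list, and use the group described above. Each selection is uniform over between $b$ and $2b$ unused indices. We identify an index $u$ with its character $\gamma_u$.

Let $\beta$ be $b$ times the law of $v(X')-v(X)$, for independent $X,X'\sim\mu$. Say that a list of indices $B$ \emph{spans} $u$ if $\tau^B(\gamma_u;\beta)>1-1/192$. Call a list \emph{free} if no entry is spanned by the entries before it.

\emph{Step 1: free lists contribute little.} We claim that, for every free list $B$ and every $f$,
\be
\sum_{u\in B}|\tilde f(x_u)|^2\le Cq. \label{chang}
\ee
Let $v_R=\sum_{X\in R}v(X)$, so that $\Phi_R(x_u)=\gamma_u(v_R)$. For any character $\gamma$, writing $y=|E\gamma(v(X))|^2$, we have
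\[
|E_R\gamma(v_R)|=y^{sb}\le e^{-sb(1-y)}=P_{s\beta}(\gamma).
\]
For complex numbers $z_u$, expand $\exp\sum_u(z_u\gamma_u+\overline{z_u\gamma_u})/2$ as a power series, and apply this inequality to each term:
\be
E_R\exp\Big(\re\sum_{u\in B}z_u\Phi_R(x_u)\Big)\le P_{s\beta}\Big(\prod_{u\in B}e^{|z_u|\re\gamma_u}\Big). \label{mgf}
\ee
Insert the factors on the right in the order of $B$. Inserting the factor for $u$ multiplies the expectation by at most
\[
\cosh|z_u|+\tau(\gamma_u;\alpha,s\beta)\sinh|z_u|,
\]
where $\alpha$ has mass $|z_{u'}|$ at each earlier entry $u'$. By Lemma \ref{group}(b) and freeness, this $\tau$ is at most $(1-1/192)^s\le1/n$. Since $|B|\le n$, (\ref{mgf}) is at most $\exp(1+|z|^2/2)$, where $|z|$ is the Euclidean norm. This holds for all complex multiples of $z$, so the real and imaginary parts of $\sum_uz_u\Phi_R(x_u)$ have sub-Gaussian tails, and
\[
\Big\|\sum_{u\in B}z_u\Phi_R(x_u)\Big\|_R\le C\sqrt q\,|z|.
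\]
Take $z_u=\overline{\tilde f(x_u)}$. H\"older's inequality gives $|z|^2\le C\sqrt q\,|z|$, which proves (\ref{chang}).

\emph{Step 2: a decomposition.} Let $L=96(b/m)\ln M$. We claim that every weight function $h:\{1,\dots,J\}\to[0,1]$ can be written as
\be
h=\sum_Bc_B\,I(\cdot\in B)+h',\qquad c_B\ge0,\quad\sum_Bc_B\le L,\quad h'\ge0, \label{decompose}
\ee
where the lists $B$ are free, and a single list $B_0$ of length at most $|h|/L$ spans the whole support of $h'$.

Start with $h'=h$. Choose a free list $B$ in the support of $h'$ that cannot be extended within that support. It spans the support. If $|B|\le|h|/L$, stop with $B_0=B$. Otherwise let $c_B$ be the minimum of $h'$ on $B$, subtract $c_BI(\cdot\in B)$ from $h'$, and repeat. The support shrinks each time, so the process ends. Each subtraction removes mass at least $c_B|h|/L$, so $\sum_Bc_B\le L$.

\emph{Step 3: each validation subset nearly halves the remaining weight.} Start with $h\equiv1$, and run one round for each $i\ne j$. In round $i$, decompose the current $h$ as in (\ref{decompose}). Then reveal $V_i$ and the indices $u_1,\dots,u_m$ of its probes. The weight for the next round is
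\[
h^+(u)=h'(u)\big(1-\tau_{i,m}(x_u)\big)\,I(u\hbox{ is still unused}).
\]
Put $t=qr$. We claim that, given the earlier rounds, with probability at least $1-3e^{-t}$,
\be
|h^+|\le|h|/2+29\,bt/m. \label{halve}
\ee

Let $\alpha_l$ have masses $h'(u_1),\dots,h'(u_l)$ at $u_1,\dots,u_l$. By (M), with probability at least $1-e^{-t}$,
\be
|\alpha_m|\le2m|h|/b+t. \label{first}
\ee
The $P_\beta$-probability that all characters in $B_0$ equal one is the average of $P_\beta(\gamma)$ over the $M^{|B_0|}$ characters they generate. By (\ref{charfn}), it is at least $M^{-|B_0|}$. Restrict to this event and apply Jensen's inequality. Since $B_0$ spans the support of $\alpha_m$,
\be
\Lambda(\alpha_m,\beta)\le|B_0|\ln M+\frac{|\alpha_m|}{192}\le\frac{m|h|}{96b}+\frac{|\alpha_m|}{192}. \label{second}
\ee
The subset $V_i$ is independent of $\alpha_m$. By Lemma \ref{group}(c), with probability at least $1-e^{-t}$,
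\be
\Lambda(\alpha_m,\beta_i)\le2\Lambda(\alpha_m,\beta)+2t. \label{third}
\ee

Now condition on $V_i$ and reveal the probes in order. Let
\[
\eta_l=h'(u_l)\big(1-\tau(\gamma_{u_l};\alpha_{l-1},\beta_i)\big)\in[0,1].
\]
Since $e^{-y}\le1-y/3$ on $[0,2]$, we have $P_{\beta_i}(e_{\alpha_l})/P_{\beta_i}(e_{\alpha_{l-1}})\le1-\eta_l/3$. Hence $\sum_l\eta_l\le3\Lambda(\alpha_m,\beta_i)$. By (\ref{link}) and Lemma \ref{group}(a), $\tau(\gamma_u;\alpha_{l-1},\beta_i)\le\tau_{i,m}(x_u)$ for all $u$. So, for every outcome of the round, the conditional mean of each $\eta_l$ is at least $|h^+|/(2b)$. By (M), with probability at least $1-e^{-t}$,
\be
\frac{m|h^+|}{2b}\le6\Lambda(\alpha_m,\beta_i)+2t. \label{fourth}
\ee
By (\ref{first}), (\ref{second}), and (\ref{third}), the right side of (\ref{fourth}) is at most $m|h|/(4b)+(14+\frac1{16})t$. This proves (\ref{halve}).

\emph{Step 4: combining the rounds.} With probability at least $1-3re^{-t}$, (\ref{halve}) holds in all $r-1$ rounds. Since $2^{r-1}\ge J$, the final weight then has mass at most $1+58bt/m$. By induction on the rounds, at every index that is never selected, $\prod_{i\ne j}(1-\tau_{i,m})$ is at most the final weight plus the sum of all the terms $c_BI(\cdot\in B)$ removed in the rounds. By (\ref{chang}),
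\[
\cV_{j,m}(\xi)\le CqrL+1+58bt/m\le Cqr^2b/m. \qedhere
\]
\end{proof}

We can now bound each term of (\ref{identity}).

\begin{lem} \label{terms}
For all $j$, all $m\in\{1,2,4,\dots,m_*\}$, and $m'\in\{m/2,m\}$,
\be
\|T_{j,m,m'}-\mu(a_{j,m}\tau_{j,m'}\Phi)\|_q\le Cr\sqrt{q/b}. \label{termbound}
\ee
Also, $\|\mu(a_*\Phi)\|_q\le Cr\sqrt{q/m_*}$.
\end{lem}

\begin{proof}
For $m'=1/2$, the left side of (\ref{termbound}) is zero, so assume $m'\ge1$. Write $U=(U_{j1},\dots,U_{jb})$, and let $U^*=(U^*_1,\dots,U^*_b)$ be fresh independent draws from $\mu$. Let $\Pr_0$ be the joint law in which $W$ has its original distribution and is independent of everything else. Let $\Pr_1$ be the joint law in which $W$, given everything else, has the distribution used in $\langle\cdot\rangle_{j,m'}$.

The two laws give the sample and $U^*$ the same distribution. Under both, $R$ is independent of all other variables, and so is $U^*$. The factor (\ref{tilt}), with $m'$ in place of $m$, lies in $[e^{-2m},1]$, so
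\be
\Pr\nolimits_1\le e^{2m}\Pr\nolimits_0. \label{change}
\ee

Let $\phi(x)=a_{j,m}(x)\Phi(x)\psi_j(x,W)$ and $y_l=\phi(U_{jl})-\phi(U^*_l)$. Let $\Delta=|H|^{-1}\sum_{l\in H}y_l$ if $H$ is nonempty, and let $\Delta=-\mu(\phi)$ otherwise. Then $|\Delta|\le2$, and the difference in (\ref{termbound}) is the $\Pr_1$-mean of $\Delta$ given the sample. By Jensen's inequality, it suffices to bound $(E_1\|\Delta\|_R^q)^{1/q}$.

Each $W_l$ equals one with $\Pr_0$-probability at least $1/(2e)>0.18$. By Hoeffding's inequality, (\ref{change}), and $m\le b/320$,
\be
\Pr\nolimits_1\{|H|<b/10\}\le e^{2m-b/80}\le e^{-b/160}. \label{few}
\ee

Regard the $y_l$, for $l\in H$, as vectors in the space of functions of $R$ with norm $\|\cdot\|_R$, and define $\sigma$ as in (T). The function $\phi$ does not depend on $U_{jl}$ for $l\in H$, because $a_{j,m}$ does not use $V_j$. So exchanging $U_{jl}$ and $U^*_l$ for such an $l$ reverses the sign of $y_l$ and leaves the other vectors unchanged. These exchanges preserve $\Pr_0$ and $\sigma$. By (H), the mean of $\|\sum_{l\in H}\pm y_l\|_R$ over the signs is at most $C\sqrt{qb}$. Apply (T) with $u=2m+qr$, and then apply (\ref{change}):
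\be
\Pr\nolimits_1\Big\{\Big\|\sum_{l\in H}y_l\Big\|_R>C\sqrt{qb}+\sigma\sqrt{8(2m+qr)}\Big\}\le4e^{-qr}. \label{tal}
\ee

To bound $\sigma$, note that $|E_R[f\phi(x)]|=a_{j,m}(x)|\tilde f(x)|$. So (\ref{monotone}) gives
\[
\sigma^2\le2\cV_{j,m/2}(U)+2\cV_{j,m/2}(U^*)\le4b.
\]
The middle expression does not involve $W$, so its law is the same under $\Pr_0$ and $\Pr_1$. By Lemma \ref{cancel}, it is at most $Cqr^2b/m$ with probability at least $1-6re^{-qr}$. (For $m=1$ this is trivial.) On that event, the factors of $m$ cancel:
\[
\sigma^2(2m+qr)\le Cqr^2b+4bqr\le Cqr^2b.
\]
Together with (\ref{few}) and (\ref{tal}), this shows that $\|\Delta\|_R\le Cr\sqrt{q/b}$ outside an event of $\Pr_1$-probability at most $e^{-b/160}+10re^{-qr}$. That event adds at most
\[
2e^{-b/(160q)}+2\sqrt{10r}\,e^{-r}\le Cr\sqrt{q/b}
\]
to the $L^q$ norm. This proves (\ref{termbound}).

Finally, $\mu(a_*\Phi)$ is the mean of $b^{-1}\sum_l(a_*\Phi)(U^*_l)$ given the sample. By duality and the Cauchy-Schwarz inequality, this average has $\|\cdot\|_R$ norm at most $(\cV_{1,m_*}(U^*)/b)^{1/2}$. Apply Jensen's inequality and Lemma \ref{cancel}, treating the exceptional event as before.
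\end{proof}

\begin{thm} \label{product}
For every $\mu$, $\chi$, $n\ge1$, and $q\ge2$,
\be
\|\hat\Phi-\mu(\Phi)\|_q\le C(\ln 2n)^{7/2}\sqrt{q/n}.
\ee
\end{thm}

\begin{proof}
For bounded $n$, this follows from $|\mu(\Phi)|\le1$. Otherwise, the double sum in (\ref{identity}) contains at most $2r^2$ integrals. By Lemma \ref{terms}, the total error is at most $Cr^3\sqrt{q/b}+Cr\sqrt{q/m_*}$. Now use $b\ge n/(Cr)$ and $m_*\ge b/(Cr)$.
\end{proof}

\section{Error Bounds for $k$-NN Classifiers} \label{knn}
Let $F$ consist of $n$ examples drawn i.i.d.\ from a distribution $D$, with inputs in any measurable space and labels in $\{0,1\}$. Let $d$ be any measurable real function of two inputs. Let $k=2\kappa-1\le n$. Let $g$ be the $k$-nn classifier based on $F$ and $d$, and let $p^*=\Pr_{(x,y)\sim D}\{g(x)\ne y\}$. Thus $p^*$ is a function of $F$.

We handle ties as in \cite{devroye79,bwt}. Every input $x$ carries an independent uniform tag $Z\in[0,1]$, which we regard as part of the input. As seen from $x$, inputs $x'$ are ranked by $d(x,x')$ and then by $|Z-Z'|$. Our proof of the upper bound uses only one consequence of this rule: almost surely, two independent examples with different labels are not tied as seen from a third.

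The first lemma turns the vote into a count. For each label $y$, let $K_y(x,x')$ be the indicator that fewer than $\kappa$ examples of $F$ with label $1-y$ are closer to $x$ than $x'$ is. The function $K_y$ depends only on the examples with label $1-y$.

\begin{lem} \label{count}
Almost surely, for almost every $x$,
\be
g(x)\ne y\iff\sum_{(x',y')\in F:\ y'=y}K_y(x,x')<\kappa.
\ee
\end{lem}

\begin{proof}
Read the labels of $F$ in order of closeness to $x$. The majority among the first $2\kappa-1$ is the label that first occurs $\kappa$ times. This is $y$ exactly when at least $\kappa$ examples with label $y$ are each preceded by fewer than $\kappa$ examples with the other label.
\end{proof}

So we need to estimate the mass of the inputs whose count is below $\kappa$. For $\kappa=1$, this is a version of the missing mass problem studied by Maurer \cite{maurer22}.

\begin{lem} \label{threshold}
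Let $X_1,\dots,X_n$ be i.i.d.\ from $\mu$. Let $K$ be a fixed measurable function with values in $\{0,1\}$, let $S(x)=\sum_iK(x,X_i)$, and let $\theta=\mu\{x:S(x)<\kappa\}$. There is a real estimate $\hat\theta$, depending only on $\kappa$ and the array $K(X_i,X_{i'})$, such that
\be
\forall q\ge2:\ \|\hat\theta-\theta\|_q\le C\lambda(n,\kappa)\sqrt{q/n}.
\ee
\end{lem}

\begin{proof}
If $\kappa>n$, then $\theta=1$. Otherwise we give one estimate for each term in the minimum that defines $\lambda$ in (\ref{new}). Let $\hat\theta$ be the real part of the estimate for the smaller term.

\emph{The logarithmic term.} For integers $0\le S\le n$,
\[
I(S<\kappa)=\sum_{\ell=-n}^nA_\ell\,\zeta^{\ell S},\qquad A_\ell=\frac1M\sum_{u=0}^{\kappa-1}\zeta^{-\ell u}.
\]
Since $|A_\ell|\le\min\{\kappa/M,1/(2|\ell|)\}$, we have $\sum_\ell|A_\ell|\le C\ln2\kappa$. Each $\zeta^{\ell S(x)}$ is a product $\Phi_\ell(x)$ as in Section \ref{method}, with $\chi=\zeta^{\ell K}$. By Theorem \ref{product}, the estimate $\sum_\ell A_\ell\hat\Phi_\ell$ has $L^q$ error at most $C(\ln2n)^{7/2}(\ln2\kappa)\sqrt{q/n}$.

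\emph{The term $\sqrt\kappa$.} For $\omega\in[-\pi,\pi]$, let $z=(1-\frac1{2\kappa})e^{\ii\omega}$. Then
\be
I(S<\kappa)=\frac1{2\pi}\int_{-\pi}^\pi A(\omega)z^S\,d\omega,\qquad A(\omega)=\sum_{u=0}^{\kappa-1}z^{-u}. \label{contour}
\ee
Since $|z|^\kappa\ge1/2$, we have $|A(\omega)|\le3/|1-z|\le C/(\kappa^{-1}+|\omega|)$. Put
\[
\rho=\frac{1-|z|^2}{2(1-\re z)},\qquad z'=\frac{z-\rho}{1-\rho}.
\]
Direct calculation gives $0<\rho<1$, $|z'|=1$, and $1/\rho\le2+2\kappa\omega^2$.

Form a withheld set $H\subseteq\{1,\dots,n\}$ by including each index independently with probability $\rho$. Let $\phi_H(x)=\prod_{i\notin H}(z')^{K(x,X_i)}$. Since $z=\rho+(1-\rho)z'$, we have $E_H\phi_H(x)=z^{S(x)}$. Estimate $\mu(z^S)$ by
\[
E_H\Big[\frac1{|H|}\sum_{i\in H}\phi_H(X_i)\Big].
\]
Given $H$, the withheld examples are independent of $\phi_H$, and $|\phi_H|=1$. A Chernoff bound gives $\Pr\{|H|<\rho n/2\}\le e^{-\rho n/8}$. By Jensen's inequality and (H), the $L^q$ error is at most
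\[
C\sqrt{q/(\rho n)}+2e^{-\rho n/(8q)}\le C\big(1+\sqrt\kappa\,|\omega|\big)\sqrt{q/n}.
\]
Integrate these estimates as in (\ref{contour}). The total error is at most
\[
C\sqrt{q/n}\int_{-\pi}^\pi\frac{1+\sqrt\kappa\,|\omega|}{\kappa^{-1}+|\omega|}\,d\omega
\le C\big(\ln2\kappa+\sqrt\kappa\big)\sqrt{q/n}\le C\sqrt{\kappa q/n}. \qedhere
\]
\end{proof}

Let $n_y$ be the number of examples in $F$ with label $y$. Apply Lemma \ref{threshold} to their inputs, with $K=K_y$, to obtain $\hat\theta_y$. (Put $\hat\theta_y=0$ if $n_y=0$.) Our estimate of $p^*$ is
\be
\hat p=\frac{n_0}n\,\hat\theta_0+\frac{n_1}n\,\hat\theta_1.
\ee
It uses only $k$, the labels, and the ranking of the in-sample inputs as seen from each in-sample input. In particular, it does not depend on $\delta$. Here is the main result.

\begin{thm} \label{main}
There is an absolute constant $C$ such that, for every distribution $D$, every distance function $d$, every odd $k\le n$, and every $\delta\in(0,1)$,
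\be
\Pr_{F\sim D^n}\Big\{|\hat p-p^*|>C\min\big\{\sqrt k,\ (\ln2n)^{7/2}\ln2k\big\}\sqrt{\frac{\ln(2/\delta)}n}\Big\}\le\delta.
\ee
\end{thm}

\begin{proof}
Let $\pi_y$ be the probability of label $y$, and let $\mu_y$ be the input distribution given that label (arbitrary if $\pi_y=0$). Put $\theta_y=\mu_y\{x:g(x)\ne y\}$. Then $p^*=\pi_0\theta_0+\pi_1\theta_1$, so
\[
|\hat p-p^*|\le\sum_y\frac{n_y}n|\hat\theta_y-\theta_y|+\Big|\frac{n_1}n-\pi_1\Big|.
\]
Fix $y$, and condition on all the labels and on the inputs with label $1-y$. Then $K_y$ is fixed, and the other $n_y$ inputs are i.i.d.\ from $\mu_y$. By Lemmas \ref{count} and \ref{threshold}, if $n_y>0$, the summand for $y$ has conditional $L^q$ norm at most
\[
C\,\frac{n_y}n\,\lambda(n_y,\kappa)\sqrt{q/n_y}\le C\lambda(n,k)\sqrt{q/n}.
\]
Bound the last term by (H). This gives $\|\hat p-p^*\|_q\le C\lambda(n,k)\sqrt{q/n}$ for all $q\ge2$. By Markov's inequality, $|\hat p-p^*|$ exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Take $q=\max\{2,\ln(1/\delta)\}$.
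\end{proof}

Because the theorem holds for arbitrarily small $\delta$, we can also choose $d$ and $k$ after seeing $F$. Let $\mathcal D$ be a family of distance functions, for which we assume the usual measurability of suprema. Let $\Pi(N)$ be the largest number of distinct arrays
\[
\big(\operatorname{sign}(d(x_i,x_j)-d(x_i,x_l))\big)_{i,j,l\le N},\qquad d\in\mathcal D,
\]
that occur on any $N$ inputs.

\begin{cor} \label{uniform}
With probability at least $1-\delta$, for all $d\in\mathcal D$ and all odd $k\le n$,
\be
|\hat p_{d,k}-p^*_{d,k}|\le C\lambda(n,k)\sqrt{\frac{\ln\big(2n\,\Pi(2n^2)/\delta\big)}n}.
\ee
\end{cor}

\begin{proof}
We may assume $n\ge2$. Write $\Pi=\Pi(2n^2)$. Draw a sample $F^+$ of $n^2$ examples from $D$, and form $F$ by selecting $n$ of them without replacement. Let $p^+_{d,k}$ be the error rate on $F^+$ of the classifier based on $F$.

First fix $F^+$, and suppose that $F$ is instead selected with replacement. Almost surely, the only ties are between copies of one example. So Theorem \ref{main} applies to the uniform distribution on $F^+$. Both $\hat p_{d,k}$ and $p^+_{d,k}$ depend on $d$ only through its array on $F^+$, which leaves at most $n\Pi$ cases. Give each case failure probability $\delta/(4n\Pi)$. Selection without replacement is selection with replacement conditioned on having no repeats, an event of probability at least $1-\binom n2/n^2\ge1/2$. Hence, with probability at least $1-\delta/2$, the stated inequality holds with $p^+$ in place of $p^*$.

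Next fix $F$. The other $N=n^2-n$ examples are i.i.d.\ from $D$, and the classifiers have at most $n\Pi$ error patterns on any $2N$ examples. By the Vapnik-Chervonenkis inequality \cite{vapnik71}, with probability at least $1-\delta/2$, each error rate on these $N$ examples is within $C\sqrt{\ln(2n\Pi/\delta)/N}$ of $p^*_{d,k}$. It is also within $1/n$ of $p^+_{d,k}$.
\end{proof}

For example, consider the distances $d_A(x,x')=(x-x')^{\mathsf T}A(x-x')$ on $\mathbb R^u$. Each entry of the array is the sign of a linear function of the $u^2$ entries of $A$, so $\Pi(N)\le(2N^3+1)^{u^2}$. However $A$ and $k$ are learned from $F$, the range is $O\big(\lambda(n,k)\sqrt{(u^2\ln2n+\ln(1/\delta))/n}\big)$.

A standard two-point argument shows that Theorem \ref{main} loses at most a factor $O(\lambda(n,k))\subseteq O((\ln2n)^{9/2})$.

\begin{thm} \label{lower}
Fix an input distribution, a distance function, an odd $k\le n$, and $\delta\le1/8$. For every estimate $\tilde p$, there is a distribution of labels such that
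\be
\Pr_{F\sim D^n}\Big\{|\tilde p-p^*|\ge\frac1{44}\min\Big\{1,\sqrt{\frac{\ln(1/\delta)}n}\Big\}\Big\}>\delta.
\ee
\end{thm}

\begin{proof}
Let $\Delta=\frac1{11}\min\{1,\sqrt{\ln(1/\delta)/n}\}$. Let the labels be independent of the inputs and equal to one with probability $\eta_0=1/32$ or $\eta_1=\eta_0+\Delta$. Call the two laws of the sample $\Pr_0$ and $\Pr_1$. Let $w$ be the mass of $\{x:g(x)=1\}$. The two error rates are $p_i^*=w+\eta_i(1-2w)$.

By Markov's inequality applied to the vote, $E_0w\le2\eta_0$, so $\Pr_0\{w>1/4\}\le1/4$. Suppose that the claim fails under both laws. Then the event
\[
B=\{w\le1/4\hbox{ and }|\tilde p-p_0^*|<\Delta/4\}
\]
has $\Pr_0(B)\ge1/2$. On $B$ we have $p_1^*-p_0^*\ge\Delta/2$, so $\Pr_1(B)\le\delta$. The Cauchy-Schwarz inequality gives
\[
\frac14\le\Pr\nolimits_0(B)^2\le\Pr\nolimits_1(B)\Big(1+\frac{\Delta^2}{\eta_1(1-\eta_1)}\Big)^n\le\delta e^{34n\Delta^2}<\delta^{2/3}\le\frac14,
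\]
a contradiction.
\end{proof}

\section{Computation} \label{computation}
Both estimates in Lemma \ref{threshold} can be evaluated by sampling without changing the order of the range, but their costs differ greatly.

For the estimate that gives the factor $\sqrt k$, draw $\omega$ with density proportional to $|A(\omega)|$, draw $H$, and evaluate the withheld average. After weighting, each draw has modulus at most $C\ln2\kappa$. By (H), averaging $n$ draws adds $L^q$ error at most $C(\ln2\kappa)\sqrt{q/n}$. So this part of Theorem \ref{main} takes polynomial time.

For the other estimate, we need draws from $\langle\cdot\rangle_{j,m}$. Draw $W$ from its original law and accept it with probability (\ref{tilt}). This takes at most $e^{2m}$ attempts on average. Use $n$ accepted draws for each required value of $\tau_{j,m}$, and project their average onto $[0,1]$. Then use $n$ fresh accepted draws for each expectation (\ref{term}). Each $a_{j,m}$ has fewer than $r$ factors in $[0,1]$, so by (H) this adds $L^q$ error at most $Cr\sqrt{q/n}$ per term, which is within the bound of Lemma \ref{terms}. The expected time is $e^{2m_*}$ times a polynomial in $n$, that is, $\exp(O(n/(\ln n)^2))$. We do not have a polynomial-time method for this estimate.

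\section{Conclusion} \label{conclusion}
Up to logarithmic factors, the examples that define a $k$-nn classifier determine its error rate as accurately as an independent test set of the same size. This holds for every odd $k$, at every confidence level, and for distance functions that need not be metrics.

Two gaps remain. The first is the power of $\ln n$ between Theorems \ref{main} and \ref{lower}. Our proof adds the errors of about $(\ln n)^2$ corrections for each Fourier frequency, and it ignores any cancellation among them. We have no reason to think that the exponent $7/2$ is sharp.

The second gap is practical. Our constants are large, and the estimate for large $k$ is expensive, whereas the bounds of \cite{bwt} have explicit constants and fast algorithms. A reweighting that can be sampled in polynomial time and still satisfies Lemma \ref{cancel} would make the range in Theorem \ref{main} efficiently attainable for all $k$.

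\end{document}
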